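# The Pass–Space Tradeoff of Training Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A support vector machine with regularization $\lambda$ can be trained to accuracy $\varepsilon$ in one pass over a $d$-dimensional stream by storing about $1/(\lambda\varepsilon)$ random examples. Andoni et al. (2020) proved a lower bound of $\Omega(\varepsilon^{-1/2})$ bits in high dimension and asked for the gap to be closed. We first close it: up to polylogarithmic factors, uniform sampling is optimal in one pass. We then determine the space needed with any fixed number $p$ of passes, jointly in $d$, $\lambda$ and $\varepsilon$, for small $\varepsilon$ and $\log\frac1{\lambda\varepsilon}\lesssim d\le\frac1{\lambda\varepsilon}$. For constant $\lambda$ and logarithmic $d$, the answer is $\tilde\Theta(\varepsilon^{-1/(2-(2/3)^{p-1})})$ bits. The lower bound holds for all randomized algorithms. It is attained by AnchorSVM, which combines a uniform sample with one exact gradient per pass.

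## 1 Introduction

Linear classifiers are often trained on more data than fits in memory. A standard example is the support vector machine (SVM). Given $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ with $\|x_i\|\le1$, it minimizes

$$\frac\lambda2\|(\theta,b)\|^2+\frac1n\sum_{i=1}^n\big(1-y_i(\langle\theta,x_i\rangle+b)\big)_+ .\tag{1}$$

When the examples arrive in random order, stochastic gradient descent needs little memory. Stored data, however, may be sorted by time or by source, and each scan is expensive. We therefore ask *how much memory is needed to minimize (1) to within $\varepsilon$ in a few passes over arbitrarily ordered data.* There are two standard approaches.

**Uniform Sampling.** Keep $\tilde O(1/(\lambda\varepsilon))$ random examples and train on them (Shalev-Shwartz et al., 2007). This takes one pass and $\tilde O(d/(\lambda\varepsilon))$ bits.

**Full-Gradient Methods.** Compute one exact subgradient per pass. This takes only $\tilde O(d)$ bits, but the standard guarantees require a number of passes polynomial in $1/(\lambda\varepsilon)$.

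**Goal and Main Contributions.** For constant $\lambda$ and $d=\Theta(\log(1/\varepsilon))$, Andoni et al. (2020) showed that one pass requires $\Omega(\varepsilon^{-1/2})$ bits. They left the gap to $1/\varepsilon$ as an open problem:

> *Can any one-pass summary be substantially smaller than a random sample?*

We show that none can. This leads to a second question:

> *How much memory does each further pass save?*

Our results are as follows.

- We prove a space lower bound for every fixed number of passes, with no restriction on the algorithm (Thm. 2). For one pass, it settles the open problem and gives the optimal dependence on $d$ and $\lambda$ as well.
- We give an algorithm, AnchorSVM, that matches this bound up to polylogarithmic factors (Thm. 4).

For constant $\lambda$, the resulting tradeoff is:

| Passes | 1 | 2 | 3 | limiting exponents |
|---|---|---|---|---|
| Bits, up to polylogarithmic factors | $d\,\varepsilon^{-1}$ | $d^{5/4}\varepsilon^{-3/4}$ | $d^{19/14}\varepsilon^{-9/14}$ | $d^{3/2}\varepsilon^{-1/2}$ |

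## 2 Related work

**Streaming SVMs.** The closest work is that of Andoni et al. (2020). Besides optimization, they study *point estimation*, in which the summary must approximate the objective at a query point. They show that point estimation needs $\tilde\Omega(d/\varepsilon^2)$ bits in high dimension, and Li, Lin and Woodruff (2023) settle it in constant dimension. These lower bounds do not transfer to optimization, which can be polynomially easier. Alishahi et al. (2026) give sampling bounds for approximating regularized classification objectives. Assadi et al. (2019) study exact hard-margin SVMs, using a number of passes that grows with $d$.

**Communication Lower Bounds.** Arjevani and Shamir (2015) bound the number of rounds in distributed convex optimization. Their multi-round bounds restrict the form of the algorithm. Vempala et al. (2020) and Ghadiri et al. (2024) study total communication for regression and linear programming.

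Our proof builds on three known ideas. The first is pointer chasing (Nisan and Wigderson, 1993; Guha and McGregor, 2008). The second is encoding data through the spectrum of a kernel on the hypercube, due to Li, Wang and Woodruff (2021) and used for point estimation by Andoni et al. The third is evaluating a circuit by a convex program (Dobkin et al., 1979).

**Gradient-Corrected Surrogates.** Correcting a subsampled objective with an exact gradient is the idea behind SVRG (Johnson and Zhang, 2013), DANE (Shamir et al., 2014) and surrogate likelihoods (Jordan et al., 2019). Their analyses rely on smoothness. Wang et al. (2019) analyze a multi-round SVM estimator under distributional assumptions. AnchorSVM uses the same gradient correction as SVRG and DANE. Our contribution is a worst-case analysis whose sample size does not depend on the smoothness constant.

## 3 Analysis of $p$-Pass Algorithms

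This section introduces the recursion that governs the tradeoff and states the lower bound. The formal version and its proof are in Sec. A.

**Problem Setting.** A $p$-pass algorithm with space $S$ reads the same sequence $p$ times and keeps $S$ bits between examples. It computes its output from its final state. On every stream, it must output an $\varepsilon$-minimizer, meaning a point whose objective is within $\varepsilon$ of the minimum, with probability at least $2/3$. The lower bound allows free access to random bits and unlimited computation.

We work with the homogeneous objective

$$F(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n(1-\langle a_i,w\rangle)_+,\qquad \|a_i\|\le1.\tag{2}$$

Taking $a_i=y_i(x_i,1)/\sqrt2$ turns (1) into (2), with dimension $d+1$ and parameter $\lambda/2$. Conversely, replace each $a_i$ by the two examples $(a_i,+1)$ and $(-a_i,-1)$. Then (1) is convex and even in $b$, and equals (2) at $b=0$. So our bounds apply to both forms.

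Write $\Lambda=1/(\lambda\varepsilon)$, $\mathcal L=\log_2\Lambda$ and $\beta_p=(2/3)^{p-1}$. Define

$$s_p=\min\Big\{d\,(\Lambda/d)^{\frac1{2-\beta_p}},\ \ \sqrt{d/\lambda}\;\varepsilon^{-\frac1{2-2\beta_{p+1}}}\Big\}.$$

This quantity comes from a recursion. One can read $V_j(s)$ as the accuracy reachable in $j$ passes with room for $s$ examples:

$$V_0(s)=1,\qquad V_j(s)=\min\Big\{\frac1{\lambda s},\ \Big(\frac{d\,V_{j-1}(s)^2}{\lambda s^2}\Big)^{1/3}\Big\}.\tag{3}$$

**Lemma 1 (Solution of the recursion).** *Let $\lambda,\varepsilon\le1$ and $d\le\Lambda$. Then $\sqrt{d\Lambda}\le s_p\le\Lambda$ and $V_p(s_p)=\varepsilon$. If $\max\{d,\sqrt{d/\lambda}\}\le s\le s_p$, then $V_j(s)$ is nonincreasing in $j$ and $V_p(s)\ge(s_p/s)^{2/3}\varepsilon$.*

*Proof.* Both terms defining $s_p$ are at least $\sqrt{d\Lambda}\ge\max\{d,\sqrt{d/\lambda}\}$, and the first is at most $\Lambda$. Put $U_j=\lambda s^2V_j(s)/d$. Then $U_0\ge1$ and $U_j=\min\{s/d,U_{j-1}^{2/3}\}$. So the $U_j$ are at least $1$ and nonincreasing, and

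$$V_p(s)=\frac d{\lambda s^2}\min\big\{(s/d)^{\beta_p},\,(\lambda s^2/d)^{\beta_{p+1}}\big\}.$$

The two branches are power functions of $s$ with exponents at most $-2/3$. They equal $\varepsilon$ at the two terms defining $s_p$. ∎

### 3.1 Every $p$-pass algorithm needs about $d\,s_p$ bits

**Theorem 2 ((informal) Fundamental limit of $p$ passes).** *Fix $p$. For $\lambda\le1/16$, polylogarithmically small $\varepsilon$ and $\mathcal L\lesssim d\le\Lambda$, every $p$-pass algorithm uses $\tilde\Omega(d\,s_p)$ bits.*

The hard stream encodes a chain of $p$ table lookups, with each table arriving before the pointer that addresses it. The SVM minimizer carries out these lookups. One group of its coordinates holds a pointer and determines which hinge terms are active. The active terms then move the next group of coordinates to the addressed value.

We spread each table entry over $K$ examples, which strengthens this effect by a factor of about $\sqrt K$. The value of $K$ is limited by the size of the table, and this gives the first term of (3). The active terms also perturb the pointer, which forces $\sqrt K\lesssim V_{j-1}/V_j$ and gives the second term.

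### 3.2 Uniform sampling is optimal in one pass

**Corollary 3 (informal).** *In the range of Thm. 2, the one-pass space complexity is*

$$\tilde\Theta\Big(\min\Big\{\frac d{\lambda\varepsilon},\ \frac{d^{3/2}}{\lambda^{1/2}\varepsilon^{3/2}}\Big\}\Big),$$

*and it is attained by training on a uniform sample.*

This is the case $p=1$ of Thms. 2 and 4. In the setting of Andoni et al., it gives $\tilde\Theta(1/\varepsilon)$.

**Remark 1.** The proof of Thm. 2 goes through a blackboard protocol. It therefore also bounds the number of bits uploaded in any $p$-round protocol between a server and at least $p+1$ clients.

## 4 Proposed Algorithm: AnchorSVM

After one pass, Thm. 2 leaves room for polynomial savings. We obtain them by computing the linear part of the loss exactly and sampling only the remainder.

**Anchored Surrogate.** Let $\phi(r)=\mathbb E(r-\xi)_+$, with $\xi$ uniform on $[0,\varepsilon]$, and let $f_a(w)=\phi(1-\langle a,w\rangle)$. This smoothing lowers the hinge loss by at most $\varepsilon$. Let $P$ be the uniform distribution on the stream, and write $Pf$ for an average over $a\sim P$.

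> **Algorithm 1: AnchorSVM$(p,m)$**
>
> For $j=1,\dots,p$:
> 1. During pass $j$, draw $m$ independent uniform examples by reservoir sampling, and call their empirical distribution $P_j$. If $j>1$, also compute $P\nabla f(w_{j-1})$.
> 2. Let $w_j$ approximately minimize
> $$\tfrac\lambda2\|w\|^2+P_jf(w)+\big\langle(P-P_j)\nabla f(w_{j-1}),\,w\big\rangle,$$
> omitting the last term when $j=1$.
>
> Output $w_p$.

**Convergence of AnchorSVM.** The sample has to estimate only the gap between the loss and its tangent at the anchor $w_{j-1}$. We show that near the optimum this gap has mean $\tilde O(V_{j-1})$, once a mass of $\tilde O(d/m)$ is set aside. A chaining argument then gives accuracy $V_j$.

**Theorem 4 ((informal) Optimality of AnchorSVM).** *Fix $p$ and let $d\le\Lambda$. With $m=\tilde O(s_p)$, AnchorSVM finds an $\varepsilon$-minimizer in $p$ passes using $\tilde O(d\,s_p)$ bits.*

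See Sec. B for the formal version and proof.

## 5 Conclusions

**Summary.** We determined the space needed to train an SVM in any fixed number of passes, up to polylogarithmic factors. One pass cannot improve on uniform sampling. Each further pass gives a polynomial saving, and one exact gradient per pass is enough to obtain it.

**Open questions.** **(Theory)** Our lower bound does not address the constant-dimensional gaps also raised by Andoni et al. We also leave open the optimal space for $d>1/(\lambda\varepsilon)$, and for $\varepsilon$ larger than an inverse polylogarithm of $1/\lambda$. **(Algorithm)** We do not know the best tradeoff when the number of passes grows with $1/\varepsilon$.

## A Appendix - Lower bound analysis

**Theorem 5 (Formal version of Thm. 2).** *For every $p\ge1$ there is a constant $C$ with the following property. If $\lambda\le1/16$, $\varepsilon\le\mathcal L^{-C}$ and $C\mathcal L\le d\le\Lambda$, then every $p$-pass algorithm for (2) uses at least $d\,s_p/\mathcal L^{C}$ bits. This holds already for streams of length $\Lambda^{O(1)}$ with $O(\mathcal L)$-bit coordinates.*

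Sec. A.1 proves a communication lower bound. Secs. A.2 and A.3 encode the communication problem as a convex objective, and Sec. A.4 turns that objective into a stream.

### A.1 Gaussian pointer chasing

Fix integers $B,q\ge1$ and $Q\ge64q$, and positive odd integers $L_1,\dots,L_p\le q$. Put

$$D=Bq,\qquad N=B2^{q-1}.$$

A *pointer* $z\in\{\pm1\}^D$ consists of $B$ blocks of length $q$. At level $j$, we write block $b$ as $(c_b,x_b)\in\{\pm1\}^{q-L_j}\times\{\pm1\}^{L_j}$.

At this level, label the standard basis of $\mathbb R^N$ as $e(b,c,x)$, where the first coordinate of $x$ is $+1$. Extend the notation by $e(b,c,-x)=-e(b,c,x)$. Define the unit vector

$$u_j(z)=B^{-1/2}\sum_{b=1}^Be(b,c_b,x_b).$$

Let $\operatorname{sq}(y)=(-1)^{\lfloor Qy\rfloor}$, applied coordinatewise.

Player $0$ holds a uniform pointer $z_0$. Player $j\in\{1,\dots,p\}$ holds a $D\times N$ matrix $T_j$ of standard Gaussians. All inputs are independent. Set

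$$y_j=T_ju_j(z_{j-1}),\qquad z_j=\operatorname{sq}(y_j).$$

The players speak on a blackboard in the order $p,p-1,\dots,0$, for $p$ rounds, with $S$ bits per message. They *succeed* if their output, a function of the transcript, is within Hamming distance $D/4$ of $z_p$.

We will later restrict to inputs of exponentially small probability, so we need an exponentially small bound on success. It follows from a moment estimate.

**Lemma 6.** *Fix $j$. Let $\nu$ be a measure on pointers with total mass at most $1$ and $\nu(z)\le e^{B/32}2^{-D}$. For each $z$, let $H_z$ be a set of at most $e^{-B/32}2^D$ pointers. Put*

$$\Phi(T)=\nu\{z:\operatorname{sq}(Tu_j(z))\in H_z\}.$$

*Then $\mathbb E\,\Phi(T_j)^k\le(2e^{-B/64})^k$ for every integer $1\le k\le N/16$.*

*Proof.* We first show that, for uniform $z$ and any orthogonal projection $R$ of rank at most $N/16$,

$$\Pr\big(\|Ru_j(z)\|^2>1/2\big)\le e^{-B/16}.\tag{4}$$

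The vector $u_j(z)$ has one nonzero coordinate $i_b$ in each of $B$ equal groups. These coordinates and their signs $\sigma_b$ are independent and uniform. Let $A$ be the submatrix of $R$ on $i_1,\dots,i_B$. Then $0\preceq A\preceq I$ and $\|Ru_j(z)\|^2=\sigma^\top A\sigma/B$. For a standard Gaussian vector $g$,

$$\mathbb E_\sigma e^{\sigma^\top A\sigma/4}=\mathbb E_{g,\sigma}e^{\langle A^{1/2}g,\sigma\rangle/\sqrt2}\le\mathbb E_ge^{g^\top Ag/4}=\det(I-A/2)^{-1/2}\le e^{\operatorname{tr}A/2}.$$

Since $e^{t/2}\le1+t$ on $[0,1]$, independence gives $\mathbb Ee^{\operatorname{tr}A/2}\le e^{B\operatorname{tr}R/N}\le e^{B/16}$. Markov's inequality proves (4).

Now expand $\mathbb E\Phi^k$ as a $\nu$-weighted sum over $z^1,\dots,z^k$ of the probability that $\operatorname{sq}(T_ju_j(z^i))\in H_{z^i}$ for all $i$. Fix the first $k-1$ pointers, and let $R$ project onto the span of their vectors $u_j(z^i)$. The first $k-1$ events are determined by $T_jR$.

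By (4), the pointers $z^k$ with $\|Ru_j(z^k)\|^2>1/2$ have $\nu$-mass at most $e^{-B/32}$. For any other $z^k$, the coordinates of $T_ju_j(z^k)$ given $T_jR$ are independent Gaussians of variance at least $1/2$.

Shifting such a Gaussian by $1/Q$ flips $\operatorname{sq}$ and changes its law by at most $1/Q$ in total variation. So each sign has probability at most $(1+1/Q)/2$. The $k$-th event therefore has conditional probability at most $e^{-B/32}e^{D/Q}\le e^{-B/64}$.

It follows that $\mathbb E\Phi^k\le2e^{-B/64}\,\mathbb E\Phi^{k-1}$, and induction finishes the proof. ∎

**Lemma 7.** *There are $c_p,B_p>0$ such that, if $B\ge B_p$ and $S\le c_pNB$, every protocol succeeds with probability at most $3p\,e^{-B/100}$.*

*Proof.* By fixing the random bits, assume that the protocol is deterministic. For each $j<p$, let player $j$ append $z_j$ to its message in round $j+1$. For $j\ge1$ it can do so because $z_{j-1}$ was posted in round $j$.

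The transcript now has $M=p(p+1)S+pD$ bits. Put $k=\lfloor N/16\rfloor$. Since $D\le N$, suitable choices of $c_p$ and $B_p$ give $M\le kB/200$.

For $j<p$, let $\Pi_j$ be the transcript just before player $j$ speaks in round $j+1$. Let $\Pi_p$ be the whole transcript. Call a value of $z_j$ *heavy* if its conditional probability given $\Pi_j$ exceeds $e^{B/32}2^{-D}$. No value of $z_0$ is heavy.

Fix $j\ge1$ and condition on $\Pi_{j-1}=\tau$. The inputs consistent with a transcript form a product set, so they remain independent. The pointer $z_{j-1}$ is determined by $\tau$ and the input of player $j-1$. It is therefore conditionally independent of $T_j$. Let $\nu_\tau$ be its conditional law restricted to the values that are not heavy.

Player $j$ does not speak between $\Pi_{j-1}$ and $\Pi_j$. Hence $T_j$ has the same conditional law given either transcript. Also, $\Pi_j$ contains $z_{j-1}$. So the set of heavy values of $z_j$ depends only on $\tau$ and $z_{j-1}$, and it has at most $e^{-B/32}2^D$ elements.

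Let $\Phi_\tau$ be the function in Lemma 6 for $\nu_\tau$ and these sets. Then

$$\Pr(z_{j-1}\text{ not heavy},\ z_j\text{ heavy})=\mathbb E\,\Phi_{\Pi_{j-1}}(T_j)\le\Big(\sum_\tau\mathbb E\,\Phi_\tau(T_j)^k\Big)^{1/k}\le2^{M/k}\cdot2e^{-B/64}\le2e^{-B/100}.$$

Thus $z_p$ is heavy with probability at most $2pe^{-B/100}$.

A Hamming ball of radius $D/4$ has at most $e^{-D/8}2^D$ points. So the probability of succeeding while $z_p$ is not heavy is at most $e^{B/32-D/8}\le e^{-B/100}$. ∎

### A.2 A threshold circuit for the chain

**Parameters.** Let $Q=\lceil C_0\mathcal L\rceil$, where $C_0$ is large in terms of $p$, and let $\Gamma=Q^{18(2p+1)}$. We take the constant $C$ of Thm. 5 large in terms of $C_0$ and $p$. In particular, $\varepsilon\le\Gamma^{-2}$.

We may assume $d\le\Lambda/\Gamma^2$. Otherwise we use only $\lfloor\Lambda/\Gamma^2\rfloor\ge C\mathcal L$ coordinates, which lowers $d\,s_p$ by a factor of $O(\Gamma^3)$.

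Put $s=s_p/\Gamma$ and $V_j=V_j(s)$. Lemma 1 gives $s\ge\max\{d,\sqrt{d/\lambda}\}$ and

$$1=V_0\ge V_1\ge\dots\ge V_p\ge\Gamma^{2/3}\varepsilon.$$

Choose

$$B=\Big\lfloor\frac d{(2p+3)\mathcal L}\Big\rfloor,\qquad q=\lfloor\log_2(s/B)\rfloor .$$

Then $1\le q\le\mathcal L$, $B\ge d/Q$, $s/4\le N\le s/2$ and $(2p+1)D+2\le d$.

Let $L_j$ be the largest odd integer with $L_j\le q$ and $K_j:=2^{L_j}\le2(V_{j-1}/V_j)^2$. By maximality, either $K_j\ge2^{q-1}$ or $K_j\ge\frac12(V_{j-1}/V_j)^2$. In the first case $DK_j\ge N$, and we use the first term of (3). In the second case we use the second term. Both cases give

$$\frac{\lambda V_jN^2}{DK_j}\le Q.\tag{5}$$

**Gates.** The circuit has layers $\ell=0,\dots,2p$. The *value* of layer $\ell$ is $\zeta^\ell\in\mathbb R^D$, where $\zeta^{2j}=z_j$ and $\zeta^{2j-1}=y_j$.

A gate $g$ in layer $\ell\ge1$ consists of a linear form $\theta_g(X,t)$ on $\mathbb R^D\times\mathbb R$ and a *payload* $\pi_g\in\mathbb R^D$. The gate is *on* if $\theta_g(\zeta^{\ell-1},1)>0$. We choose the gates so that

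$$\sum_{g\text{ on in layer }\ell}\pi_g=\zeta^\ell.\tag{6}$$

**Lookup layers, $\ell=2j-1$.** Write $L=L_j=2h+1$ and $K=K_j$. On odd functions on $\{\pm1\}^L$, consider the operator

$$(\mathcal M\varphi)(x)=\sum_{\xi:\langle\xi,x\rangle>0}\varphi(\xi)=\frac12\sum_\xi\operatorname{sign}\langle\xi,x\rangle\,\varphi(\xi).$$

The characters $\chi_I$ with $|I|$ odd form an orthogonal eigenbasis, with eigenvalues $\frac K2\widehat{\mathrm{Maj}}(I)$. For $|I|=2i+1$, the Fourier coefficients of majority (O'Donnell, 2014, Thm. 5.19) satisfy

$$|\widehat{\mathrm{Maj}}(I)|=4^{-h}\frac{\binom hi\binom{2h}h}{\binom{2h}{2i}}=4^{-h}\frac{\binom{2i}i\binom{2h-2i}{h-i}}{\binom hi}\ge\frac{2^{-h}}{L^2}.$$

Hence $\mathcal M$ is invertible, and $\|\mathcal M^{-1}\|\le2L^2/\sqrt K$.

There is one gate for each triple $g=(b,c,\xi)$, for a total of $2N$ gates. Define vectors $r_g\in\mathbb R^N$ by $r_{(b,c,\cdot)}=B^{-1/2}\mathcal M^{-1}e(b,c,\cdot)$. Each $r_g$ is, up to sign and the factor $B^{-1/2}$, a row of $\mathcal M^{-1}$, and it is supported in group $b$. Therefore, for every pointer $z$,

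$$\|r_g\|\le\frac{Q^2}{\sqrt{KB}},\qquad|\langle r_g,u_j(z)\rangle|\le\frac{\|r_g\|}{\sqrt B}.\tag{7}$$

Split block $b$ of $X$ as $(X_b',X_b'')\in\mathbb R^{q-L}\times\mathbb R^L$, and set

$$\theta_g(X,t)=\langle\xi,X_b''\rangle+q\big(\langle c,X_b'\rangle-(q-L)t\big),\qquad\pi_g=T_jr_g.$$

We have $|\theta_g(z_{j-1},1)|\ge1$. The gate is on exactly when $c=c_b$ and $\langle\xi,x_b\rangle>0$, so $K/2$ gates per block are on. Their vectors $r_g$ sum to $u_j(z_{j-1})$, which proves (6).

**Rounding layers, $\ell=2j$.** For each coordinate $i\le D$ and each integer $|k|\le Q^2$, there is a gate with

$$\theta_g(X,t)=X_i-kt/Q.$$

Its payload is $2(-1)^k$ times the $i$-th basis vector, with the factor $2$ omitted when $k=-Q^2$.

Suppose that the following condition holds.

**(G1)** Every coordinate of every $y_j$ lies in $(-Q,Q)$ and is at distance at least $Q^{-2}$ from $\mathbb Z/Q$.

Then $|\theta_g(y_j,1)|\ge Q^{-2}$, and the payloads of the gates that are on telescope to $\operatorname{sq}(y_j)$. So (6) holds here too.

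### A.3 A convex objective that evaluates the circuit

Define

$$E_\ell=Q^{-11(\ell+1)}V_{\lceil\ell/2\rceil},\qquad A_{2j-1}=Q^5/\sqrt{K_j},\qquad A_{2j}=8Q^2.$$

Our choices of $K_j$ and $\Gamma$ give

$$\frac{E_{2j-1}}{E_{2j-2}}\le Q^{-11}\sqrt{\frac2{K_j}},\qquad\frac{E_{2j}}{E_{2j-1}}=Q^{-11},\qquad E_{2p}\ge24\varepsilon.\tag{8}$$

Parametrize $w\in\mathbb R^{1+(2p+1)D}$ by $t\in\mathbb R$ and $X^0,\dots,X^{2p}\in\mathbb R^D$ as

$$w=\Big(\frac t{\sqrt{32\lambda}},\ \sqrt{\frac{E_0}{\lambda D}}X^0,\ \dots,\ \sqrt{\frac{E_{2p}}{\lambda D}}X^{2p}\Big).$$

Consider the $\lambda$-strongly convex function

$$H(w)=\frac\lambda2\|w\|^2+\frac14\Big(1-\frac t8-\frac{4E_0}D\langle z_0,X^0\rangle\Big)_++\sum_{\ell=1}^{2p}\frac{E_\ell}D\sum_{g\text{ in layer }\ell}\Big(A_\ell\theta_g(X^{\ell-1},t)-\langle\pi_g,X^\ell\rangle\Big)_+ .$$

Suppose that the positive hinge terms are exactly the first one and those of the gates that are on. By (6), the equations $\nabla H=0$ then have the solution $\bar w$ given by

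$$\bar X^\ell=\zeta^\ell-\frac{E_{\ell+1}A_{\ell+1}}{E_\ell}\sum_{g\text{ on in layer }\ell+1}\nabla_X\theta_g\quad(\ell<2p),\qquad\bar X^{2p}=z_p,$$

$$\bar t=1-\sum_{\ell=1}^{2p}\frac{32E_\ell A_\ell}D\sum_{g\text{ on in layer }\ell}\partial_t\theta_g.$$

We take these formulas as the definition of $\bar w$ and then verify the supposition.

**Lemma 8.** *We have $\|\bar X^\ell-\zeta^\ell\|_\infty\le Q^{-4}$ for all $\ell$, and $|\bar t-1|\le Q^{-4}$. Moreover, $\bar X^{2j-1}$ is a function of $y_j$.*

*Proof.* A coordinate read by a lookup layer appears in $K_j/2$ gates that are on, with coefficients of size at most $q$. By (8), it is displaced by at most $qQ^{-6}$. A coordinate read by a rounding layer appears in at most $3Q^2$ gates, with coefficient $1$. It is displaced by at most $24Q^{-7}$.

A lookup layer contributes at most $16qQ^5\sqrt{K_j}\,E_{2j-1}$ to $|\bar t-1|$. A rounding layer contributes at most $768Q^5E_{2j}$. Both are at most $Q^{-5}$, and there are $2p\le Q$ layers.

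Finally, $y_j$ determines which gates of layer $2j$ are on. ∎

Call the input *good* if it satisfies (G1) and the following condition.

**(G2)** Every lookup gate at every level $j$ satisfies $\|\pi_g\|\le Q^4/\sqrt{K_j}$ and $|\langle\pi_g,\bar X^{2j-1}\rangle|\le A_{2j-1}/4$.

**Lemma 9.** *The input is good with probability at least $\frac12e^{-B/200}$.*

*Proof.* Since each $u_j(z)$ is a unit vector, $y_1,\dots,y_p$ are independent standard Gaussian vectors. Each coordinate violates (G1) with probability $O(1/Q)$. So (G1) has probability at least $e^{-O(pBq/Q)}\ge e^{-B/200}$.

Condition on $z_0$ and on values of $y_1,\dots,y_p$ satisfying (G1). This fixes $u=u_j(z_{j-1})$. By Lemma 8, it also fixes $\bar X=\bar X^{2j-1}$, with $\|\bar X\|\le2Q\sqrt D$. The matrix $T_j(I-uu^\top)$ retains its Gaussian law, so

$$\pi_g=\langle r_g,u\rangle y_j+\eta_g,$$

where $\eta_g$ is a centered isotropic Gaussian with coordinate variance at most $\|r_g\|^2$.

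There are at most $2pN(D+1)\le p\Lambda^2$ variables that are either a coordinate of some $\eta_g$ or an inner product $\langle\eta_g,\bar X\rangle$. With conditional probability at least $1/2$, all of them are within $Q$ standard deviations of zero. In that case (7) gives

$$\|\pi_g\|\le2Q\sqrt D\,\|r_g\|\le\frac{Q^4}{\sqrt{K_j}},\qquad|\langle\pi_g,\bar X\rangle|\le2Q^2\Big(\frac D{\sqrt B}+\sqrt D\Big)\|r_g\|\le\frac{4qQ^4}{\sqrt{K_j}}.$$

This implies (G2). ∎

**Lemma 10.** *On a good input, $\bar w$ minimizes $H$. For every $3\varepsilon$-minimizer of $H$, the vector $\operatorname{sign}(X^{2p})$ is within Hamming distance $D/4$ of $z_p$.*

*Proof.* By Lemma 8, the first hinge term is positive at $\bar w$.

The form of a lookup gate has coefficients of total size at most $2q^2$. At $(\bar X^{\ell-1},\bar t)$ it therefore keeps its sign and has size at least $1/2$. By (G2), the payload term cannot change the sign of the hinge argument.

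The form of a rounding gate changes by at most $(1+Q)Q^{-4}$. It keeps its sign, and $A_\ell|\theta_g|\ge4$. The payload term has size at most $3$.

So in a neighborhood of $\bar w$, the positive gate terms are exactly those of the gates that are on. Hence $\nabla H(\bar w)=0$, and $\bar w$ is the minimizer.

By strong convexity, a $3\varepsilon$-minimizer satisfies $\frac{E_{2p}}{2D}\|X^{2p}-z_p\|^2\le3\varepsilon$. By (8), $\|X^{2p}-z_p\|^2\le D/4$. Each wrong sign contributes at least $1$ to this sum. ∎

### A.4 Proof of Theorem 5

**The gates have small total weight.** Write the term of gate $g$ in $H$ as $\langle v_g,w\rangle_+$. Since $E_\ell\le E_{\ell-1}\le1/32$,

$$\|v_g\|\le\sqrt{\lambda E_\ell/D}\,\big(A_\ell\|\theta_g\|+\|\pi_g\|\big),$$

where $\|\theta_g\|$ is the norm of the coefficient vector. On a good input, (5) shows that the sum of these norms over a lookup layer is at most

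$$2N\cdot Q^{-11}\sqrt{\lambda V_j/D}\cdot Q^7/\sqrt{K_j}\le Q^{-3}.$$

Over a rounding layer, the sum is at most $3Q^2\cdot17Q^3\cdot Q^{-11}\sqrt{\lambda V_jD}\le Q^{-3}$, because $\lambda V_jD\le d/s\le1$.

**A weighted dataset.** The first hinge term of $H$ is $\frac14(1-\langle a_0,w\rangle)_+$, where $\|a_0\|=4\sqrt{\lambda(1/32+E_0)}\le1$. Add one coordinate $\kappa$, and take the following examples in the coordinates $(\kappa,w)$.

| Example | Weight |
|---|---|
| $(1/2,\ 0)$ | $1/2$ |
| $(-1/2,\ 0)$ | $1/8$ |
| $(0,\ a_0)$ | $1/4$ |
| $\big(1/2,\ -v_g/(2\lVert v_g\rVert)\big)$, for each gate $g$ | $2\lVert v_g\rVert$ |

Player $0$ holds the first three examples. Player $j\ge1$ holds the gates of layers $2j-1$ and $2j$, which depend only on $T_j$. It pads their total weight to $1/(8p)$ with the zero vector. If they exceed this weight, which never happens on a good input, it uses only zero vectors.

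Let $F(\kappa,w)$ be the weighted SVM objective. For $\kappa>2$, its slope in $\kappa$ is at least $\frac1{16}-\frac12\cdot\frac18=0$. For $\kappa<2$, the slope is at most $2\lambda-\frac14+\frac1{16}<0$. Thus, on a good input,

$$F(\kappa,w)\ge F(2,w)=H(w)+\text{const}.$$

So the $w$-part of a $3\varepsilon$-minimizer of $F$ is a $3\varepsilon$-minimizer of $H$.

**An unweighted stream.** Take $n=\Lambda^{O(1)}$ divisible by $8p$. Each player rounds its weights down to multiples of $1/n$ and moves the remainder to the zero vector. It rounds coordinates toward zero to $O(\mathcal L)$ bits and repeats each example according to its weight.

There are $\Lambda^{O(1)}$ distinct examples. We can therefore make the objective change by at most $\varepsilon$ on the ball of radius $2/\sqrt\lambda$. This ball contains every $\varepsilon$-minimizer of both objectives. Hence an $\varepsilon$-minimizer for the stream is a $3\varepsilon$-minimizer of $F$.

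**The reduction.** Concatenate the players' examples in the order $p,\dots,0$. A $p$-pass algorithm with space $S$ yields a protocol as in Sec. A.1, in which each player posts the memory state. By Lemmas 9 and 10, the protocol succeeds with probability at least $\frac13e^{-B/200}$.

Since $d\ge C\mathcal L$, taking $C$ large ensures that $B\ge B_p$ and $\frac13e^{-B/200}>3pe^{-B/100}$. Lemma 7 then gives

$$S>c_pNB\ge\frac{c_p\,d\,s_p}{4Q\Gamma}.$$

This proves Thm. 5, since $Q$ and $\Gamma$ are at most $\mathcal L^{O_p(1)}$. ∎

## B Appendix - AnchorSVM analysis

**Theorem 11 (Formal version of Thm. 4).** *Fix $p$, and let $\lambda,\varepsilon\le1/2$ and $d\le\Lambda$. With $m=O_p(s_p\mathcal L^2)$, AnchorSVM can be implemented in $O_p(d\,s_p\mathcal L^3+d\log n)$ bits and returns an $\varepsilon$-minimizer of (2) with probability at least $4/5$.*

In this section, $\lesssim$ hides absolute constants. It is enough to reach accuracy $4\varepsilon$ with $\varepsilon$ a power of two, because rescaling $\varepsilon$ by a constant changes $s_p$ by a constant factor.

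### B.1 A deviation bound

**Lemma 12.** *Let $\hat P$ be the empirical distribution of $m\ge2$ independent draws from $P$. Let $U\ni0$ be a subset of the ball of radius $\rho$ about the origin in $\mathbb R^d$. Let $\psi_a:\mathbb R\to\mathbb R$ be $c_a$-Lipschitz, with $c_a\le1$ and $\psi_a(0)=0$. Put*

$$Z=\sup_{u\in U}\big|(\hat P-P)\psi_a(\langle a,u\rangle)\big|.$$

1. *We have $\mathbb EZ\le4\rho\sqrt{Pc_a^2/m}$.*
2. *If $P|\psi_a(\langle a,u\rangle)|\le V$ on $U$, then $\mathbb EZ\lesssim\sqrt{V\Delta}+\Delta$, where $\Delta=\rho\sqrt d\log m/m$.*

*Proof.* Let $\sigma_i$ be independent signs, and put

$$\mathcal R=\mathbb E\sup_u\Big|\frac1m\sum_i\sigma_i\psi_{a_i}(\langle a_i,u\rangle)\Big|.$$

Symmetrization and contraction (Ledoux and Talagrand, 1991) give $\mathbb EZ\le2\mathcal R\le\frac{4\rho}m\mathbb E\|\sum_i\sigma_ic_{a_i}a_i\|$. This proves part 1.

For part 2, fix the sample. Let $\mathcal X\subset\mathbb R^m$ be the set of vectors $(\psi_{a_i}(\langle a_i,u\rangle))_i$, and let $Y=\sup_{x\in\mathcal X}\|x\|_1$. We claim that for $\rho/(2m)\le\tau\le\rho$, the set $\mathcal X$ contains a $2\tau$-net in $\ell_\infty$ with

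$$\log(\text{size})\lesssim\min\{d,\rho^2/\tau^2\}\log m.$$

The first bound is volumetric. For the second (cf. Zhang, 2002), start at $u'=0$. While some $|\langle a_i,u-u'\rangle|>\tau$, add $\pm\tau a_i$ to $u'$ with the matching sign. Each step lowers $\|u-u'\|^2$ by at least $\tau^2$. So there are at most $(2m+1)^{\rho^2/\tau^2}$ possible final points, which proves the claim.

Chain through these nets at $\tau_k=2^{-k}\rho$ for $k\le\lceil\log_2m\rceil$, starting from $\{0\}$. A link at scale $k$ has $\ell_\infty$ norm at most $6\tau_k$ and $\ell_1$ norm at most $2Y$. Its squared Euclidean norm is thus at most $12\tau_kY$. The final residual has $\ell_1$ norm at most $2\rho$. The maximal inequality for finitely many subgaussian variables gives

$$\mathbb E_\sigma\sup_{x\in\mathcal X}|\langle\sigma,x\rangle|\lesssim\rho+\sqrt{Y\log m}\sum_k\min\Big\{\sqrt{d\tau_k},\frac\rho{\sqrt{\tau_k}}\Big\}\lesssim\rho+\sqrt{Y\rho\sqrt d\log m}.$$

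Symmetrization and contraction also give $\mathbb EY/m\le V+4\mathcal R$. Hence $\mathcal R\lesssim\Delta+\sqrt{\Delta(V+\mathcal R)}$, which implies part 2. ∎

### B.2 Progress in one pass

Round the examples toward zero to $O(\mathcal L)$ bits per coordinate, so that (2) changes by at most $\varepsilon$ on the ball of radius $2/\sqrt\lambda$. From now on, $P$ refers to the rounded examples.

Let $G(w)=\frac\lambda2\|w\|^2+Pf(w)$, with minimizer $w^\star$. Put $V_j=V_j(s_p)\in[\varepsilon,1]$ and

$$W_j=\{w:G(w)\le G(w^\star)+V_j\}.$$

These compact convex sets are nested. Each $W_j$ lies within distance $\rho_j=\sqrt{2V_j/\lambda}$ of $w^\star$.

Write

$$\mathcal D_a(w;w')=f_a(w)-f_a(w')-\langle\nabla f_a(w'),w-w'\rangle.$$

Set $h_a^0=f_a$, and $h_a^j=\mathcal D_a(\cdot\,;w_j)$ for $j\ge1$. Each $h_a^j$ is a nonnegative, $1$-Lipschitz function of $\langle a,w\rangle$. Up to an additive constant, pass $j$ minimizes

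$$G_j=G+(P_j-P)h^{j-1}.$$

We require that $\|\nabla G_j(w_j)\|\le\lambda\varepsilon/10$.

We use two standard facts. First, sets defined by a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ with $k$ real parameters have VC dimension $O(k)$ (Goldberg and Jerrum, 1995). Second, for a class of VC dimension $k$, with probability $1-\eta$ every set $A$ in the class satisfies

$$P(A)\le2P_j(A)+O\big((k\log m+\log(1/\eta))/m\big)$$

(see Boucheron et al., 2005, Sec. 5.1). The function $\phi$ is piecewise quadratic with three pieces. So for $m\ge10p$, with probability at least $1-1/(10p)$,

$$P\big(\mathcal D_a(w;w')>t\big)\le2P_j\big(\mathcal D_a(w;w')>t\big)+\delta\quad\text{for all }w,w',t,\tag{9}$$

where $\delta=C_1d\log m/m$ and $C_1$ is an absolute constant.

We maintain the following invariant, with an absolute constant $C_2$.

**(I$_j$)** There is a function $\omega:\operatorname{supp}P\to[0,1]$ such that $P(1-\omega)\le2\delta$ and $P[\omega h^j(w)]\le C_2V_j\log m$ for all $w\in W_j$.

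The invariant (I$_0$) holds with $\omega=1$, since $Pf(w)\le G(0)+1\le2$ on $W_0$.

**Lemma 13.** *Let $m=\lceil C_3s_p\mathcal L^2\rceil$, with $C_3$ large in terms of $p$. Condition on the first $j-1$ passes, and suppose that (I$_{j-1}$) holds. With probability at least $1-1/(5p)$, we have $w_j\in W_j$ and (I$_j$) holds.*

*Proof.* **Step 1: the surrogate is accurate on $W_j$.** Let

$$Z=\sup_{w\in W_j}\big|(P_j-P)\big(h^{j-1}(w)-h^{j-1}(w^\star)\big)\big|.$$

We consider the two terms of (3) separately.

*Case 1: $V_j=1/(\lambda s_p)$.* Part 1 of Lemma 12 gives $\mathbb EZ\lesssim\rho_j/\sqrt m\lesssim V_j\sqrt{s_p/m}$.

*Case 2: $V_j^3=dV_{j-1}^2/(\lambda s_p^2)$.* In this case

$$\Delta:=\frac{\rho_j\sqrt d\log m}m=\sqrt2\,\frac{V_j^2}{V_{j-1}}\cdot\frac{s_p\log m}m.$$

Split $h^{j-1}=\omega h^{j-1}+(1-\omega)h^{j-1}$. Apply part 2 of Lemma 12 to the first summand, with $V=2C_2V_{j-1}\log m$, and part 1 to the second. This gives

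$$\mathbb EZ\lesssim\sqrt{V_{j-1}\Delta\log m}+\Delta+\rho_j\sqrt{\delta/m}\lesssim V_j\sqrt{s_p/m}\,\log m.$$

Here we used $\rho_j\sqrt{\delta/m}\lesssim\Delta$ and $V_j\le V_{j-1}$.

In both cases, $\mathbb EZ\le V_j/(20p)$ for large $C_3$. So with probability at least $1-1/(5p)$, both $Z\le V_j/2$ and (9) hold. Assume this from now on.

**Step 2: $w_j\in W_j$.** Strong convexity and the bound on $\nabla G_j(w_j)$ give $G_j(w_j)\le G_j(w^\star)+\varepsilon/4$.

Suppose that $w_j\notin W_j$. Then the segment from $w^\star$ to $w_j$ contains a point $w$ with $G(w)=G(w^\star)+V_j$. Convexity gives $G_j(w)-G_j(w^\star)\le\varepsilon/4$. Step 1 gives $G_j(w)-G_j(w^\star)\ge V_j/2\ge\varepsilon/2$, a contradiction.

**Step 3: a function $\omega$ for each point.** The function $G_j$ differs from $\frac\lambda2\|w\|^2+P_jf(w)$ by an affine function. Hence, for $w\in W_j$,

$$P_jh^j(w)\le G_j(w)-G_j(w_j)-\langle\nabla G_j(w_j),w-w_j\rangle\le V_j+2Z+\varepsilon\le3V_j.$$

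By Markov's inequality and (9), $P(h^j(w)>t)\le6V_j/t+\delta$ for all $t>0$.

Let $t_0=6V_j/\delta$, and let $\omega_w$ be the indicator of $\{a:h_a^j(w)\le t_0\}$. Then $P(1-\omega_w)\le2\delta$, and

$$P[\omega_wh^j(w)]\le\int_0^{t_0}\min\{1,12V_j/t\}\,dt\lesssim V_j\log m.$$

**Step 4: one function $\omega$ for all points.** We use a minimax argument, as in the Maurey–Nikishin factorization theorems. Put

$$g_a(w)=h_a^j(w)-\mathcal D_a(w;w^\star).$$

This function is affine in $w$, and it is at most $h_a^j(w)$.

Let $\Omega$ be the compact convex set of functions $\omega:\operatorname{supp}P\to[0,1]$ with $P(1-\omega)\le2\delta$. The quantity $P[\omega g(w)]$ is affine in each of $\omega$ and $w$. The minimax theorem and Step 3 give

$$\min_{\omega\in\Omega}\max_{w\in W_j}P[\omega g(w)]=\max_{w\in W_j}\min_{\omega\in\Omega}P[\omega g(w)]\lesssim V_j\log m.$$

Since $\nabla G(w^\star)=0$, we also have $P\mathcal D_a(w;w^\star)\le G(w)-G(w^\star)\le V_j$ on $W_j$. Adding the two bounds proves (I$_j$). The constants in Steps 3 and 4 do not depend on $C_2$, so $C_2$ can be fixed in advance. ∎

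### B.3 Proof of Theorem 11

Apply Lemma 13 for $j=1,\dots,p$. With probability at least $4/5$,

$$G(w_p)\le G(w^\star)+V_p=G(w^\star)+\varepsilon.$$

In particular, $\|w_p\|\le2/\sqrt\lambda$. Smoothing adds at most $\varepsilon$ to the error, and rounding adds at most $2\varepsilon$. So $w_p$ is a $4\varepsilon$-minimizer of (2).

It remains to count bits. The minimizer of $G_j$ has norm at most $3/\lambda$, and $\nabla G_j$ is $(\lambda+1/\varepsilon)$-Lipschitz. We can therefore choose $w_j$ on a dyadic grid with $O(\mathcal L)$ bits per coordinate. The gradient sum and the stream counter are then stored exactly in $O(d(\mathcal L+\log n))$ bits. The $m$ reservoirs take $O(md\mathcal L)$ bits. ∎

## References

- M. Alishahi, A. Munteanu, S. Omlor, J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.
- A. Andoni, C. Burns, Y. Li, S. Mahabadi, D. P. Woodruff. Streaming complexity of SVMs. APPROX/RANDOM, 2020. arXiv:2007.03633.
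- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- D. Dobkin, R. J. Lipton, S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 1979.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
- P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- S. Guha, A. McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. ICALP, 2008.
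- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- M. I. Jordan, J. D. Lee, Y. Yang. Communication-efficient distributed statistical inference. *JASA*, 2019.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Y. Li, H. Lin, D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. SODA, 2023.
- Y. Li, R. Wang, D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM Journal on Computing*, 2021.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- S. Shalev-Shwartz, Y. Singer, N. Srebro. Pegasos: primal estimated sub-gradient solver for SVM. ICML, 2007.
- O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
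- S. Vempala, R. Wang, D. P. Woodruff. The communication complexity of optimization. SODA, 2020.
- X. Wang, Z. Yang, X. Chen, W. Liu. Distributed inference for linear support vector machine. *JMLR*, 2019.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
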